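# Navigation Systems May Multiply Average Latency by the Number of Paths in Acyclic Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drivers who follow real-time routing advice can push a traffic network into persistent oscillation. We determine the worst-case cost of these oscillations in the model of Bianchin and Pasqualetti, where densities obey conservation laws and path preferences obey the replicator equation. We consider acyclic networks with one origin and one destination, non-saturating outflows, and latencies that are polynomials in the flow, of degree at most $k$ and with nonnegative coefficients. If there are $N$ paths, all initially in use, the long-run average latency is at most $N^k$ times the Wardrop latency, at every imitation rate. This factor is exact for every acyclic topology, once links may be subdivided and an exit link appended. For affine latencies, the worst-case factor is exponential in the number of links, although time-averaged flows and displayed latencies always converge to their Wardrop values. These lower bounds choose latencies independently of outflows, as the model allows. When latencies must equal traversal times, we show that the delay in excess of free-flow time can still be multiplied by an exponential factor.

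## I. INTRODUCTION

Selfish routing is usually considered inexpensive. With affine latencies, a Wardrop equilibrium costs at most $4/3$ times the optimum [2], and the worst case already occurs on two links [3]. Such guarantees describe a network at rest. Navigation systems let drivers revise their routes while earlier traffic is still propagating, and the network may then never come to rest. Bianchin and Pasqualetti [1] modeled this feedback by coupling traffic dynamics with imitation dynamics. They studied conditions for convergence, observed oscillations in simulations and highway data, and pointed out that oscillations leave some users worse off. They did not quantify the loss.

In this work, we find the worst-case loss for acyclic networks with non-saturating outflows and polynomial latencies. It is governed by the number of origin–destination paths. Imitation cuts a steady demand into platoons and sends them along different paths. Platoons that left at different times can then reach a downstream link together. We show that, in any acyclic topology with suitably chosen roads, the dynamics can keep the platoons of all paths synchronized forever, and that no trajectory does worse.

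*Related Work.* When flows propagate instantaneously, replicator dynamics and no-regret learning approach Wardrop equilibria [4], [5] and inherit their efficiency. With traffic dynamics, convergence to or near equilibrium has been studied for slow preference updates [6], [7], for a range of imitation rates [1], and for designed signals on parallel roads [8]. Outdated information is known to cause oscillations [9], [10].

The closest cost results concern discrete-time learning with instantaneous flows. Chotibut et al. [11] showed that multiplicative weights on two parallel links with linear latencies can double the average cost, while average flows converge to equilibrium. Piliouras et al. [12] obtained a factor $2^k$ in symmetric examples of degree $k$. With instantaneous flows, a link shared by all paths always carries exactly the demand. Our examples incur their loss on such a link, and come with a matching upper bound for every acyclic topology.

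We borrow several ideas. The upper bound uses fluid limits [13] and the connection between time-averaged replicator dynamics and best replies [14]. The schedule in Section IV is based on the path numbering of Ball and Larus [15], and its clock is a classical delayed relay oscillator [16]. Section V builds a multiplicative cascade in the spirit of [17].

*Contribution.* We prove three results, under Assumptions 1 and 2 below.

1. With $N$ paths and latencies of degree at most $k$, the long-run average latency is at most $N^k$ times the Wardrop latency (Theorem III.1). For $k=1$, average flows and displayed latencies converge to their Wardrop values (Proposition III.2). Neither result restricts the imitation rate.
2. The factor $N^k$ is exact for every acyclic topology, after subdividing links and appending an exit link. It is approached with linear outflows and on an open set of initial conditions (Theorem IV.1).
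3. For affine latencies, the worst-case factor over networks with at most $n$ links is $2^{\Theta(n)}$. The same growth holds for congestion delay when latencies equal traversal times and all paths have the same free-flow time (Theorem V.1).

*Organization.* Section II describes the model. Section III proves the upper bound, and Section IV proves its tightness. Section V studies the dependence on network size, and Section VI concludes.

*Notation.* We write $\langle\cdot,\cdot\rangle$ for the inner product and $|\cdot|$ for the maximum norm. A *unit flow* is a nonnegative vector of link flows that carries one unit from the origin to the destination and is conserved at all other nodes.

## II. MODEL OF TRAFFIC NETWORK

### A. Traffic flows and path selection

Let $\mathcal G$ be an acyclic directed multigraph with origin $o$ and destination $d$, in which every node and link lies on an $o$–$d$ path. Link $i$ goes from $o_i$ to $d_i$. Let $\mathcal P$ be the set of $o$–$d$ paths and $N=|\mathcal P|$. We choose units so that the demand equals $1$.

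Link $i$ has density $x_i\ge0$, outflow $q_i=f_i(x_i)$, and latency $\ell_i$. The path preferences $y$ form a probability vector on $\mathcal P$. The model of [1] is

$$
\dot x_i=u_i-q_i,\qquad \dot y_p=\eta\,y_p(\bar\ell-\ell_p). \tag{1}
$$

Here $\eta>0$ is the imitation rate, $\ell_p=\sum_{i\in p}\ell_i$ is the latency displayed for path $p$, and $\bar\ell=\sum_py_p\ell_p$. The inflow of link $i$ is $u_i=r_iw_{o_i}$, where

$$
w_o=1,\qquad w_v=\sum_{j:\,d_j=v}q_j\quad(v\ne o),\qquad
r_i=\frac{\sum_{p\ni i}y_p}{\sum_{j:\,o_j=o_i}\sum_{p\ni j}y_p}.
$$

We always take $y_p(0)>0$ for all $p$, since imitation never discovers an unused path.

**Assumption 1.** Each $f_i$ is locally Lipschitz, strictly increasing and unbounded, with $f_i(0)=0$.

**Assumption 2.** There is an integer $k\ge1$ such that $\ell_i=c_i(q_i)$, where $c_i(z)=a_i+\sum_{j=1}^kb_{ij}z^j$ is nonconstant and has nonnegative coefficients.

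Both assumptions hold for the linear outflows and latencies simulated in [1]. The total density grows at most linearly, so solutions exist for all $t\ge0$ and $y$ stays positive.

### B. Equilibrium and average latency

The Wardrop flow $q^*$ is the unique unit flow such that $\langle c(q^*),z-q^*\rangle\ge0$ for all unit flows $z$. Every path that it uses has the minimum path latency

$$
L^*=\sum_iq_i^*c_i(q_i^*).
$$

We compare $L^*$ with the latency incurred per unit of demand along a trajectory of (1):

$$
J(T)=\frac1T\int_0^T\sum_iq_i\ell_i\,dt,\qquad
\overline J=\limsup_{T\to\infty}J(T),\qquad
\underline J=\liminf_{T\to\infty}J(T).
$$

Charging vehicles when they enter a link gives the same limits. Indeed, $\int(u_i-q_i)\ell_i\,dt=\int\ell_i\,dx_i$, and densities are bounded by Lemma III.4 below.

Finally, let $m_v$ be the number of paths from $v$ to $d$, with $m_d=1$. For a link $i$, let $s_i=m_{d_i}$, and let $h_i$ be the number of paths from $o$ to $o_i$, with $h_i=1$ if $o_i=o$. Then

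$$
m_v=\sum_{i:\,o_i=v}s_i\quad(v\ne d),\qquad
h_i=\sum_{j:\,d_j=o_i}h_j\quad(o_i\ne o). \tag{2}
$$

## III. PROPERTIES OF LONG-RUN AVERAGES

This section bounds the cost of every trajectory, whether or not it converges.

**Theorem III.1 (Upper bound).** *Under Assumptions 1 and 2, for every $\eta>0$ and every initial condition with $y(0)>0$,*

$$
\overline J\le N^kL^*.
$$

**Proposition III.2 (Wardrop's principle on average).** *If, in addition, $k=1$, then the time averages of $q_i$, $\ell_i$ and $\bar\ell$ converge to $q_i^*$, $c_i(q_i^*)$ and $L^*$, respectively.*

Both proofs rest on two lemmas.

**Lemma III.3 (Path counting).** *Let $\mathcal K$ be a set of links such that, for each $i\in\mathcal K$, some path from $d_i$ to $d$ avoids $\mathcal K$. Then $\sum_{i\in\mathcal K}h_i\le N$.*

*Proof.* Extend each of the $h_i$ paths from $o$ to $o_i$ by link $i$ and by a continuation that avoids $\mathcal K$. The last link of $\mathcal K$ on the resulting path is $i$. Hence all the paths so obtained are distinct. ∎

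**Lemma III.4 (Long-run limits).** *Densities are bounded. Every sequence $T\to\infty$ has a subsequence along which*

$$
\frac1T\int_0^{tT}q_i,\qquad \frac1T\int_0^{tT}\ell_i,\qquad \frac1T\int_0^{tT}q_i\ell_i
$$

*converge, uniformly in $t\in[0,1]$, to Lipschitz functions $F_i$, $S_i$, $J_i$. Let $\pi_v(t)$ be the distance from $v$ to $d$ under the link lengths $S(t)$, and let $\beta_i=\sum_jb_{ij}h_i^{j-1}$. For almost every $t$, the vector $\dot F$ is a unit flow and*

$$
\langle S,\dot F\rangle=\pi_o\le\langle S,z\rangle\quad\text{for all unit flows }z, \tag{3}
$$

$$
a_i\le\dot S_i\le a_i+\beta_i\dot F_i. \tag{4}
$$

*Moreover,*

$$
\sum_iJ_i(1)\le N\pi_o(1). \tag{5}
$$

*Proof.* We first show, by induction in topological order, that

$$
\limsup_{t\to\infty}q_i(t)\le h_i. \tag{6}
$$

The induction hypothesis and (2) give $\limsup u_i\le h_i$. Thus, for each $\varepsilon>0$ and all large $t$, we have $\dot x_i\le-\varepsilon$ whenever $q_i\ge h_i+2\varepsilon$. By Assumption 1, $x_i$ is bounded and (6) holds.

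The limits now exist by the Arzelà–Ascoli theorem. Since densities are bounded, conservation of mass makes $\dot F$ a unit flow. Inequality (6) gives (4) and $\dot J_i\le h_i\dot S_i$. Since latencies are bounded, $\dot J_i=0$ almost everywhere on $\{\dot F_i=0\}$.

Integrating the replicator equation gives

$$
y_p(t)\propto y_p(0)\exp\Big(-\eta\int_0^t\ell_p\Big). \tag{7}
$$

Consider the slack $g_i=S_i+\pi_{d_i}-\pi_{o_i}\ge0$, and suppose $g_i(t)>0$. Any path through $i$ can be shortened by at least $g_i(t)$ by changing only its part after $o_i$. By (7), $r_i$ is then exponentially small in $T$ at rescaled times near $t$. Since $x_i$ is bounded, $F_i$ is constant near $t$.

A nonnegative function has zero derivative at every interior zero where it is differentiable. Hence, for almost every $t$, each link of $\mathcal U=\{i:\dot F_i(t)>0\}$ satisfies $g_i=\dot g_i=0$. The equalities $g_i=0$ prove (3).

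The equalities $\dot g_i=0$ say that $\dot\pi_{o_i}-\dot\pi_{d_i}=\dot S_i\ge0$ on $\mathcal U$. Every link of $\mathcal U$ lies on an $o$–$d$ path within $\mathcal U$, along which $\dot\pi$ is nonincreasing from $\dot\pi_o$ to $0$. Therefore Lemma III.3 applies to each set

$$
\mathcal K_\xi=\{i\in\mathcal U:\dot\pi_{d_i}\le\xi<\dot\pi_{o_i}\},
$$

and

$$
\sum_i\dot J_i\le\sum_{i\in\mathcal U}h_i(\dot\pi_{o_i}-\dot\pi_{d_i})
=\int_0^{\dot\pi_o}\sum_{i\in\mathcal K_\xi}h_i\,d\xi\le N\dot\pi_o.
$$

Integration over $[0,1]$ gives (5). ∎

*Proof of Proposition III.2.* Take any limit from Lemma III.4. Since $k=1$, we have $S_i=a_it+b_{i1}F_i$. The function $E=\frac12\sum_ib_{i1}(F_i-tq_i^*)^2$ satisfies

$$
\dot E=\langle S,\dot F-q^*\rangle-t\langle c(q^*),\dot F-q^*\rangle\le0,
$$

by (3) and the definition of $q^*$. As $E(0)=0$, every limit has $F=tq^*$, $S=tc(q^*)$ and $\pi_o(1)=L^*$. This proves the first two claims. The third follows from

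$$
\int_0^T\bar\ell=-\frac1\eta\log\sum_py_p(0)e^{-\eta\int_0^T\ell_p}
=\min_p\int_0^T\ell_p+O(1).\qquad∎
$$

*Proof of Theorem III.1.* By (5), it suffices to show that every limit satisfies

$$
\pi_o(1)\le N^{k-1}L^*. \tag{8}
$$

For $k=1$ this was just proved, and for $N=1$ it follows from (4).

*(Case $N=2$.)* Let $\phi_p$ and $\theta_p$ be the path weights of the unit flows $F(1)$ and $q^*$. Since $\sum_p2^{k-1}\theta_p^k\ge1$, some path has $\theta_p>0$ and $\phi_p\le2^{k-1}\theta_p^k$.

A link that belongs only to this path has $h_i=1$, $F_i(1)=\phi_p$ and $q_i^*=\theta_p$. A link shared by both paths has $h_i\le2$ and $F_i(1)=q_i^*=1$. In either case, (4) gives $S_i(1)\le2^{k-1}c_i(q_i^*)$. Summing along $p$ proves (8).

*(Case $N\ge3$, $k\ge2$.)* Set $\gamma=(k-1)/2$, and give link $i$ the auxiliary capacity

$$
\hat z_i=q_i^*\,(Nq_i^*/h_i)^\gamma.
$$

An inclusion-minimal $o$–$d$ cut $\mathcal K$ satisfies the hypothesis of Lemma III.3, and $\sum_{\mathcal K}q_i^*\ge1$. Hölder's inequality gives

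$$
\sum_{\mathcal K}\hat z_i\ge
\frac{\big(\sum_{\mathcal K}q_i^*\big)^{1+\gamma}}{\big(\sum_{\mathcal K}h_i/N\big)^\gamma}\ge1.
$$

By the max-flow min-cut theorem, there is a unit flow $z\le\hat z$. Put $A=\sum_ia_iz_i$ and $B=\sum_i\beta_iz_i^2$.

Since $q_i^*\le1\le h_i$, for $1\le j\le k$ we have

$$
h_i^{j-1}z_i^2\le N^{k-1}(q_i^*)^{j+1}(q_i^*/h_i)^{k-j}\le N^{k-1}(q_i^*)^{j+1}.
$$

Also, $z_i\le1$ by acyclicity, so

$$
z_i\le\min\{q_i^*(Nq_i^*)^\gamma,1\}\le N^{\frac{k-1}{k+1}}q_i^*\le\tfrac12N^{k-1}q_i^*,
$$

where the last step uses $N^{k(k-1)/(k+1)}\ge3^{2/3}>2$. Together, these bounds give

$$
2A+B\le N^{k-1}L^*. \tag{9}
$$

Let $H_i=S_i-a_it\ge0$ and $R=(\sum_iH_i^2/\beta_i)^{1/2}$. By (4), (3) and the Cauchy–Schwarz inequality,

$$
\frac{d}{dt}\frac{R^2}{2}\le\langle H,\dot F\rangle\le\pi_o\le\langle S,z\rangle\le At+\sqrt B\,R.
$$

The number $M=\sup_{0<t\le1}R(t)/t$ is finite. Integrating the last display gives

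$$
M^2\le A+\sqrt B\,M\le A+B/2+M^2/2,
$$

so $M^2\le2A+B$. Hence $\pi_o(1)\le A+\sqrt B\,M\le2A+B$, and (9) proves (8). ∎

For affine latencies, Proposition III.2 yields

$$
J(T)=L^*+\sum_i\frac{b_{i1}}T\int_0^T(q_i-q_i^*)^2\,dt+o(1).
$$

As in [11], the excess cost is a variance. An operator who records only average counts and average displayed latencies will see a network at equilibrium, whatever the size of this excess.

## IV. TIGHTNESS ON EVERY ACYCLIC TOPOLOGY

A *refinement* of $\mathcal G$ is obtained by replacing each link with a chain of links, called *cells*, and appending one *exit link* from $d$ to a new destination. These operations are standard in topological studies of routing [18]. They preserve the number of paths.

**Theorem IV.1 (Exact worst case).** *Fix $\mathcal G$, $k\ge1$, $\eta>0$ and $\varepsilon>0$. There is a refinement of $\mathcal G$ satisfying Assumptions 1 and 2 such that*

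$$
\underline J\ge(N^k-\varepsilon)L^*
$$

*on a nonempty open set of initial conditions. All its links have the same linear outflow function, and all latencies except that of the exit link are affine.*

For $N=1$, all flows converge to $1$ and the claim is immediate. Assume $N\ge2$. We first design a periodic schedule, then show that a system of delayed switches sustains it, and finally realize these switches by imitation.

### A. A schedule that synchronizes all paths

Order the nodes topologically. Number the links $1,\dots,n$ in the order of their tails, breaking ties by nondecreasing $s_i$. Define

$$
\alpha_i=\sum_{j<i:\,o_j=o_i}s_j,\qquad D_i=2N-\alpha_i,\qquad \rho_i=h_is_i/N.
$$

The unit flow $\rho$ assigns weight $1/N$ to each path. Let $\bar u_i$ be the $N$-periodic function that equals $h_i$ on $[\alpha_i,\alpha_i+s_i)$ and vanishes on the rest of $[0,N)$. Its mean is $\rho_i$.

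Suppose link $i$ has inflow $\bar u_i$ and delays it by $D_i$. Then all pulses entering a node $v$ arrive during $[0,m_v)$ modulo $N$. By (2), their sum is exactly the flow scheduled to leave $v$, for $v\ne o,d$. The origin emits flow $1$ at all times. The destination receives flow $N$ during $[0,1)$ and nothing during $[1,N)$.

**Example IV.2 (Wheatstone network).** Consider the links $oa,ob,ab,ad,bd$, so that $N=3$. The origin feeds $ob$ during $[0,1)$ and $oa$ during $[1,3)$. Modulo $3$, node $a$ receives flow $1$ during $[0,2)$, and feeds first $ab$ and then $ad$. Node $b$ receives flow $2$ during $[0,1)$, and $d$ receives flow $3$ during $[0,1)$. □

Call $i$ a *gate* if it is not the last link leaving $o_i$, and let $i_0$ be the first gate. The links before $i_0$ form a single chain from $o$, so $h_{i_0}=1$, $\alpha_{i_0}=0$ and $m_{o_{i_0}}=N$. Every other gate has either $\alpha_i\ge1$ or a tail strictly downstream of the branching node $o_{i_0}$. Together with the tie-breaking rule, this gives

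$$
2s_i\le m_{o_i}-\alpha_i\le N-1\qquad\text{for every gate }i\ne i_0. \tag{10}
$$

For each gate, set $\mu_i=s_i/N$ and

$$
\tau_i=\begin{cases}\mu_i(N-s_i),&i=i_0,\\ \mu_i(N-s_i-\frac12),&i\ne i_0.\end{cases}
$$

Note that $0<\tau_i<s_i$. Let $\bar Z_i$ be a periodic primitive of $\bar u_i-\rho_i$. For a gate, normalize it by $\bar Z_i(\alpha_i+s_i-\tau_i)=0$. For other links, normalize it to have mean zero.

For a gate, $\bar Z_i$ has slopes $h_i(1-\mu_i)$ and $-h_i\mu_i$. Measuring time from $\alpha_i$, we find that

$$
\bar Z_i(t-\tau_i)\ \text{ is positive on }(s_i,\,N-\iota_i)\text{ and negative on }(-\iota_i,\,s_i), \tag{11}
$$

where $\iota_{i_0}=0$ and $\iota_i=\frac12$ for the other gates.

### B. Persistence of the schedule

A *relay solution* is a family of Lipschitz functions $Z_i:\mathbb R\to\mathbb R$, with inflows $u_i=\rho_i+\dot Z_i$, that satisfies two conditions.

- **(R1)** For each $v\ne d$, the quantity $\sum_{o_i=v}Z_i(t)-\sum_{d_j=v}Z_j(t-D_j)$ is constant and has the same value as for $\bar Z$.
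- **(R2)** For each gate $i$ and almost every $t$: if $Z_i(t-\tau_i)>0$, then $u_i(t)=0$; if $Z_i(t-\tau_i)<0$, then $u_j(t)=0$ for all $j>i$ with $o_j=o_i$.

By flow conservation, (10) and (11), $\bar Z$ and its time shifts are relay solutions. We measure the distance to these shifts by

$$
\delta(Z,t)=\min_{\theta\in\mathbb R}\ \max_{t-3N\le t'\le t}|Z(t')-\bar Z(t'-\theta)|.
$$

The phase $\theta$ may depend on $t$, so this distance tolerates a slow drift.

**Lemma IV.3 (Rigidity).** *There is $\delta_0>0$ such that every relay solution with $\delta(Z,t)\le\delta_0$ for all $t\le0$ is a time shift of $\bar Z$.*

*Proof.* We use induction on $i$, shifting time once, at $i=i_0$. Suppose $Z_j=\bar Z_j$ for all $j<i$. If $i$ is not a gate, (R1) gives $Z_i=\bar Z_i$. If $i$ is a gate, (R1) and (R2) give

$$
u_i(t)=\begin{cases}g(t),&Z_i(t-\tau_i)<0,\\0,&Z_i(t-\tau_i)>0,\end{cases} \tag{12}
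$$

where $g$ equals $h_i$ on $[\alpha_i,m_{o_i})$ modulo $N$ and vanishes elsewhere. The zeros of $\bar Z_i$ are isolated. Integrating (12) in steps of length $\tau_i$ therefore shows that, if $Z_i=\bar Z_i$ on an interval of length $\tau_i$, then $Z_i=\bar Z_i$ at all later times.

Drop the index $i$ from the constants, measure time from $\alpha$, and put $\zeta=s-\tau$. Fix $0<\epsilon<\min\{\zeta,\tau/2,1/2\}$.

*(The first gate.)* Here $g\equiv1$, so the forward uniqueness just noted holds for every shift of $\bar Z_i$. Take any window of length $3N$ in $(-\infty,0]$, and translate time by its phase and a suitable multiple of $N$. If $\delta_0$ is small, then $Z_i<0$ on $[\zeta-\tau-\epsilon,\zeta-\epsilon]$ and $Z_i(\zeta+\epsilon)>0$.

By (12), $Z_i$ has slope $1-\mu$ on $[\zeta-\epsilon,\zeta+\epsilon]$. It thus has a zero $t_0$ there, with $Z_i<0$ on $[t_0-\tau,t_0)$. Applying (12) again,

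$$
Z_i(t)=(1-\mu)(t-t_0)=\bar Z_i(t-t_0+\zeta),\qquad t\in[t_0,t_0+\tau].
$$

So $Z_i$ is a shift of $\bar Z_i$ from $t_0$ onward. The window can lie arbitrarily far in the past, so this holds on all of $\mathbb R$.

Shift time so that $Z_{i_0}=\bar Z_{i_0}$. The earlier components are constant and are unaffected. Since $\bar Z_{i_0}$ has minimal period $N$, the phases of all sufficiently early windows are now close to multiples of $N$. Consequently $|Z-\bar Z|\le\delta_1$ on a left half-line, where $\delta_1\to0$ as $\delta_0\to0$.

*(The other gates.)* For small $\delta_1$, on this half-line, $Z_i$ has the sign of $\bar Z_i$ except within distance $\epsilon$ of the points $\zeta$ and $-\frac12-\tau$ modulo $N$. The sign near the second point is irrelevant in (12), because $g=0$ on $(-1,0)$ by (10).

Near $lN+\zeta$, the function $Z_i$ has slope $h(1-\mu)$, as above. It therefore has exactly one zero $lN+\zeta+e_l$ there, with $|e_l|<\epsilon$. For all sufficiently negative integers $l$, the inflow equals $h$ on $[lN,lN+s+e_l)$ and vanishes on the rest of that period. Integrating $\dot Z_i=u_i-h\mu$ between two successive such zeros gives

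$$
s+e_{l+1}=\mu(N+e_{l+1}-e_l),\qquad\text{that is,}\qquad e_{l+1}=-\frac{\mu}{1-\mu}\,e_l.
$$

By (10), $\mu<1/2$. Since $e_l$ stays bounded as $l\to-\infty$, all these errors vanish. Thus $Z_i=\bar Z_i$ on a left half-line, and hence on $\mathbb R$. ∎

We next allow small errors. Consider a sequence of locally Lipschitz functions $Z^\kappa$, indexed by $\kappa\to\infty$, with $Z^\kappa=\bar Z$ on $(-\infty,0]$. Call it *consistent* if there is a constant $C$ with the following property. For all $M,\epsilon>0$, uniformly over the times $t>0$ such that $|Z^\kappa|\le M$ on $(-\infty,t]$:

1. $|\dot Z^\kappa(t)|\le C+o(1)$;
2. (R1) holds up to $o(1)$;
3. for each gate with $|Z_i^\kappa(t-\tau_i)|\ge\epsilon$, the quantities $\rho_j+\dot Z_j^\kappa(t)$ that (R2) requires to vanish are $o(1)$.

**Lemma IV.4 (Tracking for all time).** *Every consistent sequence satisfies $\sup_t\delta(Z^\kappa,t)\to0$.*

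*Proof.* Otherwise, for some $\delta'\in(0,\delta_0]$ and along a subsequence, there is a first time $t_\kappa>0$ with $\delta(Z^\kappa,t_\kappa)=\delta'$. The functions $Z^\kappa$ are uniformly bounded up to $t_\kappa$. By condition 1, they are also uniformly bounded up to $t_\kappa+R$, for each fixed $R$ and large $\kappa$.

A subsequence of $Z^\kappa(t_\kappa+\cdot)$ therefore converges locally uniformly to a Lipschitz function $Z$. Condition 2 gives (R1) for $Z$. Condition 3, applied on compact intervals where $Z_i(t-\tau_i)\ne0$, gives (R2). At times before the start of the trajectory, both hold because $\bar Z$ is a relay solution. Finally, $\delta(Z,t)\le\delta'$ for $t\le0$ and $\delta(Z,0)=\delta'$. This contradicts Lemma IV.3. ∎

**Lemma IV.5 (Chains act as delays).** *Let $\xi_0$ be $C$-Lipschitz on $(-\infty,T]$. Suppose $\xi_1,\dots,\xi_m$, with $m\le C\kappa$, satisfy on $[0,T]$*

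$$
|\dot\xi_j-\kappa(\xi_{j-1}-\xi_j)|\le C/\kappa,\qquad |\xi_j(0)-\xi_0(-j/\kappa)|\le C/\kappa.
$$

*Then $\xi_j(t)=\xi_0(t-j/\kappa)+O(\kappa^{-1/2})$ on $[0,T]$, with a constant that depends only on $C$.*

*Proof.* Let $\Gamma_j$ be a sum of $j$ independent exponential variables of rate $\kappa$. The functions $\hat\xi_j(t)=\mathbb E\,\xi_0(t-\Gamma_j)$ satisfy $\dot{\hat\xi}_j=\kappa(\hat\xi_{j-1}-\hat\xi_j)$. They differ from $\xi_0(t-j/\kappa)$ by at most $C\sqrt j/\kappa$. By variation of constants, $M_j=\sup_{[0,T]}|\xi_j-\hat\xi_j|$ obeys

$$
M_0=0,\qquad M_j\le\max\{|\xi_j(0)-\hat\xi_j(0)|,\ M_{j-1}+C\kappa^{-2}\}.
$$

Hence $M_j=O(\kappa^{-1/2})$. ∎

### C. Realization by imitation

*Proof of Theorem IV.1.* Let $\kappa$ be a large multiple of $2N$. Replace link $i$ by cells $(i,1),\dots,(i,\kappa D_i)$. Give every cell, and the exit link, the outflow function $\kappa x$.

Give cell $(i,j)$ the latency $c_{ij}(z)=a_{ij}+\omega_{ij}z/\eta$, where

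$$
\omega_{ij}=\begin{cases}\kappa^{\,n+1-i},&\text{if $i$ is a gate and }j=\kappa\tau_i,\\ 1/\kappa,&\text{otherwise.}\end{cases}
$$

Let $\operatorname{rk}(v)$ be the position of $v$ in the topological order. For $\Lambda$ large enough, we can choose $a_{ij}\ge0$ so that

$$
\sum_jc_{ij}(\rho_i)=\Lambda\big(\operatorname{rk}(d_i)-\operatorname{rk}(o_i)\big).
$$

At the flow $\rho$, all $o$–$d$ paths then have the same latency $L_1$. Give the exit link the latency $z+Bz^k$, with $B>0$. The Wardrop flow is $\rho$, and $L^*=L_1+1+B$. The exit link belongs to every path, so the trajectories do not depend on $B$.

Define $Z_i=\bar Z_i$ for $t\le0$ and $\dot Z_i=u_i-\rho_i$ for $t>0$, where $u_i$ is the inflow of cell $(i,1)$. Put $Z_{i0}=Z_i$ and

$$
Z_{ij}=Z_i-\sum_{l\le j}\Big(x_{il}-\frac{\rho_i}{\kappa}\Big),\qquad
\Theta_p=\sum_{(i,j)\in p}\omega_{ij}Z_{ij}.
$$

Conservation of mass gives

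$$
\dot Z_{ij}=q_{ij}-\rho_i=\kappa(Z_{i,j-1}-Z_{ij}). \tag{13}
$$

Consider the initial conditions that satisfy, for all cells and all pairs of paths,

$$
\Big|x_{ij}(0)-\frac{\bar u_i(-j/\kappa)}{\kappa}\Big|<\kappa^{-2},\qquad
\Big|\log\frac{y_p}{y_{p'}}+\Theta_p-\Theta_{p'}\Big|<1. \tag{14}
$$

They form a nonempty open subset of the state space. By (13), $\eta(\ell_p-\ell_{p'})=\dot\Theta_p-\dot\Theta_{p'}$. So the second inequality in (14) holds at all times.

Choose any such initial condition for each $\kappa$. We claim that the resulting sequence is consistent.

*(Condition 1.)* All flows in chain $i$ start at or below $2h_i$. By (2) and induction along the network, they never exceed this value.

*(Condition 2.)* By (14), $Z_{ij}(0)=\bar Z_i(-j/\kappa)+O(1/\kappa)$. Lemma IV.5 therefore gives

$$
Z_{ij}(t)=Z_i(t-j/\kappa)+O(\kappa^{-1/2}),\qquad t\ge0. \tag{15}
$$

The quantity $\sum_{o_i=v}Z_i-\sum_{d_j=v}Z_{j,\kappa D_j}$ is constant by flow conservation at $v$. Its initial value is within $O(1/\kappa)$ of the constant in (R1). Condition 2 now follows from (15).

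*(Condition 3.)* Let $i$ be a gate, and let $j>i$ have the same tail $v$. Take paths $p\ni i$ and $p'\ni j$ that coincide up to $v$. Apart from $i$, all their links after $v$ have indices larger than $i$. As long as $|Z|\le M$, the choice of weights and (15) give

$$
\Theta_p-\Theta_{p'}=\kappa^{\,n+1-i}\big(Z_i(t-\tau_i)+o(1)\big).
$$

If $Z_i(t-\tau_i)\ge\epsilon$, then $y_p/y_{p'}=o(1)$ by (14). Every path through $i$ has such a partner $p'$ through $v$, so $r_i=o(1)$. Symmetrically, $Z_i(t-\tau_i)\le-\epsilon$ gives $r_j=o(1)$. Node flows are bounded, so condition 3 holds.

Lemma IV.4 now gives $\sup_t\delta(Z,t)=o(1)$. This estimate is uniform over (14), because the initial conditions were chosen arbitrarily.

By (15) and the design of the schedule, every time interval of length $N$ contains a set $E$ of measure $1$, made of at most two intervals, such that $\int_Ew_d\ge N-o(1)$. The density of the exit link is eventually at most $3N/\kappa$. So the same estimate eventually holds for its outflow $q_e$. By Jensen's inequality,

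$$
\int_Eq_e^{k+1}\ge\big(N-o(1)\big)^{k+1}.
$$

Averaging over consecutive intervals of length $N$,

$$
\frac{\underline J}{L^*}\ge\frac{B}{L_1+1+B}\,\big(N^k-o(1)\big).
$$

Choose first $\kappa$ and then $B$ large enough. ∎

Theorems III.1 and IV.1 show that the supremum of $\overline J/L^*$ over the refinements of any acyclic network is exactly $N^k$. For affine latencies, it equals $3$ for the Wheatstone network studied in [1], and $2^m$ for a road with $m$ consecutive binary choices.

## V. GROWTH WITH THE SIZE OF THE NETWORK

Theorem IV.1 leaves two questions. Its refinements have many cells, so it does not show exponential growth in the number of links. It also chooses latencies independently of outflows, whereas [6], [7] require the latency to equal the traversal time $x_i/f_i(x_i)$. The next result addresses both points.

**Theorem V.1 (Exponential loss).** *There is an absolute constant $K$ such that, for every $m\ge1$, each of the following holds for some series-parallel network with at most $Km$ links satisfying Assumptions 1 and 2, some imitation rate, and some initial condition.*

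*(a) All outflows and latencies are linear, and*

$$
\underline J\ge\tfrac12(9/8)^m\,L^*.
$$

*(b) All latencies are affine in the flow and equal $x_i/f_i(x_i)$, all paths have the same free-flow time $L_0$, and*

$$
\underline J-L_0\ge\tfrac12(9/8)^m\,(L^*-L_0).
$$

We treat both cases together, setting $\chi=0$ in (a) and $\chi=1$ in (b). A cell with *nominal time* $t_c>0$ and *slope* $b>0$ is defined by

$$
x=q\,(t_c+\chi bq),\qquad c(q)=\chi t_c+bq. \tag{16}
$$

For even $\kappa$, a *stage* consists of two parallel branches. Branch 1 has $11\kappa$ *fast* cells of nominal time $1/\kappa$. Branch 2 has $\kappa$ fast cells followed by one *slow* cell of nominal time $10$. Both branches thus have total nominal time $11$.

On each branch, cell number $\kappa/2$ has weight $1$, and the other cells share a total weight of $1/\kappa$ equally. A cell of weight $\gamma_{ij}$ has slope $\omega\gamma_{ij}/\eta$, where $\omega>0$. The split $(r_1,r_2)$ follows the replicator equation for the two branches.

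**Lemma V.2 (One stage).** *There is an even $\kappa$ with the following property. Let a stage receive a positive $C^1$ inflow $w$ such that, at all times and for every cell,*

$$
|\dot w|\le\kappa^{-2}w,\qquad \omega w\ge\kappa,\qquad bw\le\kappa^{-2}t_c. \tag{17}
$$

*Then, from a suitable initial condition, its total outflow $w^+$ satisfies*

$$
\tfrac25w\le w^+\le6w,\qquad |\dot w^+|\le6\kappa w,\qquad
\int_{t-2}^t(w^+)^2\ge\frac98\int_{t-2}^tw^2\quad(t\ge2).
$$

*Proof.* For each even $\kappa$, take arbitrary data satisfying (17). It suffices to prove the conclusions for all large $\kappa$ along every such sequence.

We use the schedule of Section IV for two parallel links. It has $N=2$, $\tau_1=\frac12$, $\bar Z_2=-\bar Z_1$ and $|\bar Z|\le\frac14$. Start each fast cell at the flow $w(0)\big(\bar u_i(-j/\kappa)+1/\kappa\big)$, and the slow cell at the flow $w(0)/2$. A tilde denotes division by $w$.

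*(Flow bounds.)* A cell with inflow $q_{\rm in}$ obeys

$$
\dot{\tilde q}=\frac{\tilde q_{\rm in}-\tilde q}{t_c+2\chi bq}-\frac{\dot w}{w}\,\tilde q.
$$

While $\tilde q\le3$, the denominator is at most $2t_c$. All normalized flows start at or below $2$, and passing through a cell multiplies this bound by at most $(1-2t_c\kappa^{-2})^{-1}$. Hence $\tilde q\le2/(1-22\kappa^{-2})<3$ at all times. This gives $w^+\le6w$ and $|\dot w^+|\le6\kappa w$. It also gives $\tilde x=t_c\tilde q\,(1+O(\kappa^{-2}))$ for every cell.

*(Tracking.)* Write $t_{ij}$ for the nominal times. For $t\ge0$ and $j\ge0$, define

$$
Y_{ij}=w(0)\bar Z_i(0)+\int_0^t\Big(r_i-\frac12\Big)w-\sum_{l\le j}x_{il},\qquad
Z_{ij}=\frac{Y_{ij}}{w}+\frac12\sum_{l\le j}t_{il}.
$$

Set $Z_i=Z_{i0}$ for $t\ge0$ and $Z_i=\bar Z_i$ for $t\le0$. Then $Z_1+Z_2=0$, which is (R1). For $j\ge1$ we have $\dot Y_{ij}=q_{ij}-w/2$. Thus, while $|Z|\le M$,

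$$
\dot Z_i=r_i-\tfrac12+O(\kappa^{-2}),\qquad
\dot Z_{ij}=\tilde q_{ij}-\tfrac12+O(\kappa^{-2}). \tag{18}
$$

For a fast cell, the last expression equals $\kappa(Z_{i,j-1}-Z_{ij})+O(\kappa^{-2})$, and $Z_{ij}(0)=\bar Z_i(-j/\kappa)+O(1/\kappa)$. Lemma IV.5 therefore gives (15) for the fast cells.

The branches have equal total weights and equal total nominal times. So we can choose the initial split in such a way that, at all times,

$$
\log\frac{r_1}{r_2}=-\omega\Big(\sum_j\gamma_{1j}Y_{1j}-\sum_j\gamma_{2j}Y_{2j}\Big).
$$

While $|Z|\le M$, the right side equals $-\omega w\big(2Z_1(t-\frac12)+o(1)\big)$. Together with $\omega w\ge\kappa$ and (18), this proves consistency. By Lemma IV.4, $\sup_t\delta(Z,t)=o(1)$. In particular, $|Z|\le\frac14+o(1)$, and the preceding estimates hold at all times.

*(The outflow.)* Let $\tilde x_s$ and $\tilde q_s$ refer to the slow cell, and put $g=\tilde x_s-5-Z_{2,\kappa}$. By (18),

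$$
\dot g=-\frac{g+Z_{2,\kappa}}{10}+o(1).
$$

Both $|g(0)|$ and $\sup|Z_{2,\kappa}|$ are at most $\frac14+o(1)$, so the same bound holds for $\sup|g|$. Hence $\tilde x_s\ge4.5-o(1)$ and $\tilde q_s\ge0.45-o(1)$. This proves $w^+\ge\frac25w$.

By (15), (18) and tracking, every interval of length $2$ contains a set $E$ of measure $1$ with $\int_E\tilde q_{1,11\kappa}\ge1-o(1)$. Apply Jensen's inequality on $E$, and the bound on $\tilde q_s$ on the rest of the interval. This gives

$$
\int_{t-2}^t(w^+/w)^2\ge1.45^2+0.45^2-o(1)=2.305-o(1).
$$

Over this interval, $w$ varies by a factor $1+o(1)$. Since $2.305/2>9/8$, the last claim follows. ∎

*Proof of Theorem V.1.* Fix $\kappa$ from Lemma V.2 and put $\omega=\kappa(5/2)^m$. Connect $m$ stages in series. In stage $l$, multiply the nominal times by $\sigma_l=(15\kappa^3)^{-(l-1)}$ and use the slopes $\omega\gamma_{ij}/(\sigma_l\eta)$. After dividing time, densities and latencies by $\sigma_l$, this is the stage of Lemma V.2 with imitation rate $\sigma_l^2\eta$.

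Take $y(0)$ to be the product of the initial splits of the stages. By (7), $y(t)$ remains a product. Each stage therefore follows its own two-branch dynamics, driven by the outflow of the previous stage.

Let $w_l$ be the inflow of stage $l$, with $w_1\equiv1$, and let $w_{m+1}$ be the final outflow. For all large $\eta$, Lemma V.2 applies inductively and gives

$$
(2/5)^{l-1}\le w_l\le6^{\,l-1},\qquad \sigma_l|\dot w_l|\le\kappa^{-2}w_l,\qquad l\le m+1.
$$

Indeed, these bounds imply the first two conditions of (17) in the units of stage $l$, and the third holds once $\eta$ is large. The last inequality of the lemma then yields

$$
\liminf_{T\to\infty}\frac1T\int_0^Tw_{m+1}^2\ge(9/8)^m.
$$

Append an exit cell of the form (16), with nominal time $t_e$ and initial flow $w_{m+1}(0)$. Let its slope $b_e$ be twice the sum of all other slopes. Since $b_e=O(1/\eta)$, its time constant $t_e+2\chi b_eq_e$ is at most $2t_e$ for large $\eta$. Hence

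$$
|q_e-w_{m+1}|\le2t_e\sup|\dot w_{m+1}|.
$$

The bounds on $w_{m+1}$ and its derivative do not depend on $\eta$. So we can take $t_e$ small, and then $\eta$ large, to ensure $q_e^2\ge\frac34w_{m+1}^2$.

On every path, the constant terms of the latencies add up to the same number $L_0$, which is zero in case (a). By Lemma III.4, they contribute $L_0+o(1)$ to $J(T)$. Therefore

$$
\underline J-L_0\ge\tfrac34b_e(9/8)^m,\qquad L^*-L_0\le\tfrac32b_e,
$$

where the second bound uses $q_i^*\le1$. The network has $m(12\kappa+1)+1$ links, which completes the proof. ∎

A network with $n$ links has at most $2^n$ paths. Theorem III.1 and part (a) thus show that the worst affine factor is $2^{\Theta(n)}$. This holds even though the Wardrop flow in (a) is socially optimal, as is always the case for linear latencies.

Part (b) is tight in the same sense. If all paths have the same free-flow time, deleting the constants $a_i$ leaves the dynamics unchanged. Theorem III.1 then gives $\overline J-L_0\le N(L^*-L_0)$.

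**Remark V.3 (Scope of part (b)).** Part (b) concerns congestion delay, which in our examples is small compared with $L_0$. It does not give an exponential lower bound for total travel time. When latencies equal traversal times, Theorem III.1 still bounds the total, but we do not determine its exact worst case. □

## VI. CONCLUSIONS

For acyclic networks with non-saturating outflows and nonnegative polynomial latencies of degree at most $k$, imitation multiplies the Wardrop latency by at most $N^k$. Every acyclic topology has refinements that approach this factor. With affine latencies, the loss can be exponential in the size of the network while average flows and displayed latencies match their equilibrium values. Evaluating a navigation system therefore requires measuring the fluctuations of traffic as well as its averages. Our analysis does not cover cycles, finite capacities or several destinations, and it leaves open the exact worst case for total travel time described in Remark V.3.

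## REFERENCES

[1] G. Bianchin and F. Pasqualetti, "Navigation systems may deteriorate stability in traffic networks," *IEEE Open J. Control Syst.*, vol. 3, pp. 239–252, 2024. arXiv:2003.10018.

[2] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, vol. 49, no. 2, 2002.

[3] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, vol. 67, no. 2, 2003.

[4] S. Fischer and B. Vöcking, "On the evolution of selfish routing," in *Proc. European Symposium on Algorithms*, 2004.

[5] A. Blum, E. Even-Dar, and K. Ligett, "Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games," *Theory of Computing*, vol. 6, 2010.

[6] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions," *SIAM J. Control Optim.*, vol. 51, no. 1, 2013.

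[7] G. Como and R. Maggistro, "Distributed dynamic pricing of multiscale transportation networks," *IEEE Trans. Autom. Control*, vol. 67, no. 4, 2022.

[8] S. Garjani, A. Cherukuri, B. Jayawardhana, and N. Monshizadeh, "Stability of information-based routing in dynamic transportation networks," arXiv:2601.13066, 2026.

[9] S. Fischer and B. Vöcking, "Adaptive routing with stale information," *Theor. Comput. Sci.*, vol. 410, 2009.

[10] T. Toso, A. Y. Kibangou, and P. Frasca, "Impact on traffic of delayed information in navigation systems," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[11] T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras, "The route to chaos in routing games: When is price of anarchy too optimistic?" in *Proc. NeurIPS*, 2020. arXiv:1906.02486.

[12] G. Piliouras, I. Gemp, S. Liu, and L. Marris, "Paradoxes of game theoretic equilibria and price of anarchy," arXiv:2607.11752, 2026.

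[13] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, no. 1, 1995.

[14] J. Hofbauer, S. Sorin, and Y. Viossat, "Time average replicator and best-reply dynamics," *Math. Oper. Res.*, vol. 34, no. 2, 2009.

[15] T. Ball and J. R. Larus, "Efficient path profiling," in *Proc. IEEE/ACM Int. Symp. on Microarchitecture*, 1996.

[16] E. Fridman, L. Fridman, and E. Shustin, "Steady modes in relay control systems with time delay and periodic disturbances," *J. Dyn. Syst. Meas. Control*, vol. 122, 2000.

[17] B. B. Mandelbrot, "Intermittent turbulence in self-similar cascades: Divergence of high moments and dimension of the carrier," *J. Fluid Mech.*, vol. 62, no. 2, 1974.

[18] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, vol. 57, no. 2, 2006.
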